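\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf HOW MUCH INDEPENDENCE IS NEEDED IN THE}\\[2mm]
{\bf MOMENT AND TAIL ESTIMATES FOR U-STATISTICS?}\\[6mm]
{\bf Abstract.}
\end{center}

We study how far independence can be weakened in the estimates of Ostrovsky
and Sirota for $U$-statistics. Let the observations be identically
distributed and $k$-wise independent, and let the centered kernel $\Phi$ have
degree $d$ and rank $r$. For $k\ge 10d$ and $p\ge2$, the estimate
$|U_n|_p\le Cn^{-r/2}|\Phi|_p$ holds for all such samples and kernels if and
only if $k\ge 2r\lceil p/2\rceil$. This threshold depends on the rank and not
on the degree. For even $k\ge10d$ we find the exact order in $n$ of the
worst-case moments and, for bounded kernels, of the worst-case tails.

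For bounded kernels and a fixed deviation, the worst-case probability has
order $n^{-\lfloor k/2\rfloor}$ as soon as $k\ge 2d+4$. An example shows that
this fails for $k=2d+2$ whenever $d\ge4$ is even.

\section{Introduction. Notation. The problem.}

Let $\xi_1,\ldots,\xi_n$ be random variables with a common law $\mu$ on a
measurable space $X$. We assume only that they are {\it $k$-wise
independent}: any $k$ of them are independent. A symmetric measurable kernel
$\Phi:X^d\to\mathbb R$ of degree $d$ defines the $U$-statistic
\[
U_n=U_n(\Phi)=\binom nd^{-1}\sum_{I\subset[n],\ |I|=d}\Phi(\xi_I),
\qquad [n]=\{1,\ldots,n\}. \tag{1.1}
\]
We write $|\cdot|_p$ for the $L_p$ norm; for a kernel it is taken with respect
to the product measure.

Recall Hoeffding's decomposition \cite[Chapter 1]{KB}. If $\E\Phi=0$, then
\[
U_n(\Phi)=\sum_{m=1}^d\binom dm U_n(g_m),\qquad
g_m(x_1,\ldots,x_m)=\int\Phi\,
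d\Big(\bigotimes_{i=1}^m(\delta_{x_i}-\mu)\otimes\mu^{d-m}\Big). \tag{1.2}
\]
This identity is algebraic and needs no independence. Each $g_m$ is
{\it canonical}, that is, it has mean zero in each argument, and
$|g_m|_p\le2^m|\Phi|_p$. The {\it rank} of $\Phi$ is the least $m$ with
$g_m\ne0$.

For independent observations and a centered kernel of rank $r$, Ostrovsky and
Sirota \cite[Theorem 2.1, in the form (2.10)]{OS} give the estimate
\[
|U_n|_p\le C(d,r)\,(p/\ln p)^d\,n^{-r/2}\,|\Phi|_p,\qquad p\ge2. \tag{1.3}
\]
They deduce tail and Grand Lebesgue Space estimates from it, and their
Concluding Remark A asks for analogues with dependent observations.

Throughout,
\[
1\le r\le d,\qquad 2d\le k\le n,\qquad h=\lfloor k/2\rfloor .
\]
In particular $U_n$ has the same variance as in the independent case. Put
\[
K_n(p)=\sup_{|\Phi|_p\le1}|U_n|_p,\qquad
T_n(t)=\sup_{|\Phi|\le1}\Prob(|U_n|\ge t). \tag{1.4}
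\]
Both suprema run over all $(X,\mu)$, all $k$-wise independent samples, and all
centered kernels of degree $d$ and rank at least $r$. For $x>0$ let $\beta_x$
be the function which is linear on each interval $[2j,2j+2]$ and satisfies
\[
\beta_x(2j)=\min(rj,x),\qquad j=0,1,2,\ldots \tag{1.5}
\]
Thus $\beta_x(p)\le rp/2$, with equality exactly when
$r\lceil p/2\rceil\le x$. Positive constants $C,c$ may change from line to
line.

\medskip

{\bf Our aim is to find the orders of $K_n(p)$ and $T_n(t)$, and hence the
least $k$ for which (1.3) survives. The upper bounds are proved for
$k\ge10d$, and for $k\ge2d+4$ when $t$ is fixed.}

\medskip

For independent observations much finer inequalities than (1.3) are known; see
\cite{Ad}, \cite{AG}, \cite{GLZ}, \cite{RS}. Under $k$-wise independence the
closest works concern sums, $d=1$. Upper bounds are in \cite{SSS}, \cite{Sk}
and \cite{PS}, and extremal distributions are studied in \cite{BGP} and
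\cite{PYY}.

For $d\ge2$ the usual method is to expand an even power $U_n^p$, which
requires $k\ge dp$. One can instead freeze $d-1$ arguments and use the bounds
for sums, which gives $T_n(t)=O(n^{-\lfloor(k-d+1)/2\rfloor})$ for fixed $t$.
Both methods lose an amount that grows with the degree. The estimates below
remove this loss, and the examples show that they are sharp.

\section{Main result: moment estimates under $k$-wise independence.}

{\bf Theorem 2.1.} {\it Let $k\ge10d$ and $p\ge2$. Then
\[
K_n(p)\le C(d)\left(\frac{\min(p,k)}{n}\right)^{\beta_h(p)/p}. \tag{2.1}
\]
In particular, if also $k\ge2r\lceil p/2\rceil$, then every centered kernel of
degree $d$ and rank at least $r$ satisfies}
\[
|U_n|_p\le C(d)\,p^{r/2}\,n^{-r/2}\,|\Phi|_p. \tag{2.2}
\]

{\bf Proof.} Constants in this proof depend only on $d$.

\medskip

{\bf 1. Known tools.} A star, as in $\E^*$ or $|\cdot|^*_q$, means that the
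sample is replaced by a fully independent one. Symmetrization and Khintchine's
inequality give the Marcinkiewicz--Zygmund bound
\[
\Big|\frac1N\sum_{v=1}^Nf(\xi_v)-\int f\,d\mu\Big|^*_q
\le C\sqrt{q/N}\,|f|_q,\qquad q\ge2. \tag{2.3}
\]

Say that a statistic has {\it order} $w$ if it is a finite sum of terms, each
depending on at most $w$ observations. Orders add under multiplication. If $W$
has order $k$ and its terms are integrable, then $\E W=\E^*W$. In every use
below, integrability follows from H\"older's inequality.

Fix a canonical symmetric kernel $g$ of degree $m\le d$, and let
$N=\lfloor n/m\rfloor$. For disjoint sets $V_1,\ldots,V_m\subset[n]$ of size
$N$ put
\[
D=N^{-m}\sum_{v_1\in V_1}\cdots\sum_{v_m\in V_m}g(\xi_{v_1},\ldots,\xi_{v_m}).
\]
The average of $D$ over all choices of these sets is $U_n(g)$. This is a form
of Hoeffding's averaging \cite{Ho}; see \cite[Lemma 2.3]{RS}. So it is enough
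to bound the moments of $D$.

\medskip

{\bf 2. Plan of the proof.} The statistic $D^{2q}$ has order $2mq$, which in
general skips the value $2h$. We dominate it pointwise by non-negative
statistics of order $2h$ whose means are $O(n^{-h})$. They are produced by
repeated Cauchy--Schwarz steps, as in the theory of quasi-random hypergraphs
\cite{CG}. The order reached at each step depends on the sample point. However,
these orders fill at least half of an interval, so two of them can be combined
by Schnirelmann's pigeonhole argument.

\medskip

{\bf 3. Auxiliary statistics.} Consider functions of $x_1,\ldots,x_m$, which
may also depend on the sample. Let $A_i$ average the argument $x_i$ over
$(\xi_v)_{v\in V_i}$, let $M_i$ integrate it with respect to $\mu$, and let
$\Delta_i=A_i-M_i$. A set in the subscript denotes a product of these
operators. Thus $D=A_{[m]}g$, and $A_Sg=\Delta_Sg$ because $g$ is canonical.
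For disjoint $B,S\subset[m]$ define
\[
R(B,S)=A_BM_{[m]\setminus(B\cup S)}\big[(A_Sg)^2\big]\ge0,
\]
\[
Q(B,S)=\Delta_BM_{[m]\setminus(B\cup S)}\big[(A_Sg)^2\big]
=\sum_{B'\subset B}(-1)^{|B\setminus B'|}R(B',S). \tag{2.4}
\]
Then $R(\emptyset,[m])=D^2$, and the Cauchy--Schwarz inequality gives
\[
R(B\cup\{i\},S\setminus\{i\})\ge R(B,S),\qquad i\in S. \tag{2.5}
\]

The statistic $Q(B,S)$ has order $|B|+2|S|$, and for $q\ge2$
\[
|D|^*_q\le C(q/n)^{m/2}|g|_q,\qquad
|Q(B,S)|^*_q\le C(q/n)^{(|B|+2|S|)/2}\,|g|_{2q}^2. \tag{2.6}
\]
For the first bound, apply (2.3) and Fubini's theorem in each argument. For
the second, do this in $L_{2q}$ for the arguments in $S$, square, and then do
it in $L_q$ for the arguments in $B$.

By a {\it block} we mean one of the non-negative statistics
\[
Q(B,S)^2,\qquad W_0=Q(\emptyset,[m])\,Q(\emptyset,\{2,\ldots,m\}).
\]
The {\it defect} of $Q(B,S)^2$ is $2m-|B|-2|S|$, and the defect of $W_0$ is
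$1$. A block $W$ of defect $u$ has order $4m-2u$, and (2.6) gives
\[
|W|^*_{q/2}\le C(q/n)^{2m-u}|g|_{2q}^4,\qquad q\ge2. \tag{2.7}
\]

{\bf 4. A pointwise inequality.}

\medskip

{\bf Lemma 2.1.} {\it Let $0\le u<m$ be an integer. At almost every sample
point there are three blocks, not necessarily distinct, whose defects add up
to $u$ and each of which is at least $c(m)D^4$.}

\medskip

To prove this, put $\theta=2^{-m-1}$, $S_a=\{a+1,\ldots,m\}$ and
$B_0=\emptyset$. For $a=1,\ldots,m$ let $B_a$ maximize
\[
\theta^{|B|}R(B,S_a)\quad\mbox{over all}\quad B\subset B_{a-1}\cup\{a\}.
\]
Comparing with $B=B_{a-1}\cup\{a\}$ and using (2.5), we get by induction
$\theta^{|B_a|}R(B_a,S_a)\ge\theta^aD^2$. Comparing with a proper subset $B'$
of $B_a$, we get $R(B',S_a)\le\theta R(B_a,S_a)$. Hence by (2.4)
\[
Q(B_a,S_a)\ge\tfrac12R(B_a,S_a)\ge\tfrac12\theta^mD^2,\qquad 0\le a\le m.
\tag{2.8}
\]
The block $Q(B_a,S_a)^2$ has defect $u_a=2a-|B_a|$. Since
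$|B_a|\le|B_{a-1}|+1$,
\[
0=u_0<u_1<\cdots<u_m,\qquad u_a\le2a.
\]

Let $b=\lfloor u/2\rfloor$. The sets $\{u_0,\ldots,u_b\}$ and
$\{2b-u_0,\ldots,2b-u_b\}$ each contain $b+1$ of the numbers $0,\ldots,2b$, so
they meet. This gives two blocks of total defect $2b$.

If $u$ is even, the third block is $D^4$, of defect $0$. If $u$ is odd, we
need defect $1$. When $B_1=\{1\}$, take $Q(B_1,S_1)^2$. When $B_1=\emptyset$,
take $W_0$, which is at least $cD^4$ by (2.8). The lemma is proved.

\medskip

{\bf 5. One canonical kernel.} Let $q=\lceil h/m\rceil$ and $u=mq-h$, so that
$0\le u<m$. We claim that
\[
\E D^{2q}\le C^q(q/n)^h|g|_{2q}^{2q}. \tag{2.9}
\]
If $u=0$, then $D^{2q}$ has order $2h\le k$, and (2.6) applies. If $u>0$, then
$h\ge5m$ implies $q\ge6$. By Lemma 2.1,
\[
D^{2q}\le C\sum D^{2q-12}W_1W_2W_3,
\]
where the sum runs over all triples of blocks of total defect $u$. Each
summand has order $(2q-12)m+12m-2u=2h\le k$, so its mean can be computed under
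full independence. By H\"older's inequality, (2.6) and (2.7), this mean is at
most
\[
\big(|D|^*_{2q}\big)^{2q-12}\prod_{i=1}^3|W_i|^*_{q/2}
\le C^q(q/n)^{m(q-6)+6m-u}|g|_{2q}^{2q}.
\]
The exponent of $q/n$ equals $h$, which proves (2.9).

\medskip

{\bf 6. Interpolation.} Extend the linear map $\Phi\mapsto U_n(g_m)$ to all of
$L_p(\mu^d)$ by first symmetrizing $\Phi$. Its norm on $L_\infty$ is at most
$2^m$.

Let $p=2j$ and $r\le m\le d$, and put $\rho=\min(p,k)/n\le1$. If $mj\le h$,
then $D^p$ has order $k$, and (2.6) gives
$|U_n(g_m)|_p\le C\rho^{mj/p}|\Phi|_p$. If $mj>h$, then $p\ge2q$ and
$q/n\le\rho$. The Riesz--Thorin theorem, applied between (2.9) and $L_\infty$,
then gives $|U_n(g_m)|_p\le C\rho^{h/p}|\Phi|_p$. Both $mj$ and $h$ are at
least $\beta_h(p)$. By (1.2), the bound (2.1) follows for even $p$.

For $p=(1-s)2j+s(2j+2)$ with $0<s<1$, apply the Riesz--Thorin theorem between
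$2j$ and $2j+2$ to the map $\Phi\mapsto\sum_{m\ge r}\binom dmU_n(g_m)$. The
resulting exponent of $\rho$ is
$[(1-s)\beta_h(2j)+s\beta_h(2j+2)]/p=\beta_h(p)/p$. \hfill$\Box$

\medskip

{\bf Remark 2.1.} For large $p$ the factor $p^{r/2}$ in (2.2) is smaller than
the factor in (1.3). Theorem 2.2 of \cite{OS} asserts that the latter cannot
be reduced, but the example given there is not divided by $|\Phi|_p$. For
independent observations the order $p^{r/2}$ follows from classical tools, and
we do not claim it as new.

\medskip

We now turn to the {\it lower bounds}. They do not require $k\ge10d$.

\medskip

{\bf Theorem 2.2.} {\it For all $0<t\le1$ and $p\ge2$,
\[
T_n(t)\ge c(d,k)\min_{j=0,1,\ldots}t^{-2j}n^{-\min(rj,k/2)}, \tag{2.10}
\]
\[
K_n(p)\ge c(d,k)\,n^{-\beta_{k/2}(p)/p}. \tag{2.11}
\]
If $p$ is an even integer, then also
\[
K_n(p)\ge c(d)\left(\frac{\min(p,k)}n\right)^{\beta_h(p)/p}. \tag{2.12}
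\]
In all three bounds the examples are kernels of rank exactly $r$ on finite
spaces, with $|\Phi|\le1$.}

\medskip

So (2.1) has the exact order in $n$ when $k$ is even. When $p$ is even, it is
exact in $n$, $k$ and $p$ together, up to a factor depending on $d$.

\medskip

{\bf Proof.} If $\Psi$ is a non-zero canonical kernel of degree $r$, then
$\binom dr^{-1}\sum_{|J|=r}\Psi(x_J)$ has degree $d$, rank $r$ and the same
$U$-statistic. It therefore suffices to construct $\Psi$.

\medskip

{\bf 1. From arrays to samples.} Let $Y=(Y_I)$ be a random array of signs,
indexed by the $r$-subsets of $[n]$. For a family $F$ of such subsets put
$Y_F=\prod_{I\in F}Y_I$, and let $v(F)$ be the number of points covered by
$F$. Call $Y$, or its law, {\it $k$-local} if $\E Y_F=0$ for every non-empty
$F$ with $v(F)\le k$. Equivalently, for each $k$-set $J$ the signs $Y_I$,
$I\subset J$, are independent and fair.

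\medskip

{\bf Lemma 2.2.} {\it Let $Y$ be $k$-local. There are a $k$-wise independent
sample, uniform on a finite space, a canonical symmetric kernel $\Psi$ of
degree $r$ with $|\Psi|\le1$, and an event $G$ independent of $Y$, such that
$\Prob(G)\ge1/2$ and $\Psi(\xi_I)=Y_I$ for all $I$ on $G$.}

\medskip

We use additive secret sharing \cite{KGH}. A point of $X$ is a pair
$(\ell,w)$. Here $\ell\in[n^2]$ is a label, and $w$ is a table which assigns a
sign to each $(r-1)$-subset of $[n^2]$. Put
\[
\Psi(x_1,\ldots,x_r)=\prod_{i=1}^rw_i(\{\ell_j:j\ne i\}) \tag{2.13}
\]
if the $r$ labels are distinct, and $\Psi=0$ otherwise. Averaging over any one
table gives zero, so $\Psi$ is canonical.

Draw $n$ independent uniform labels, independently of $Y$, and let $G$ be the
event that they are distinct. Then $\Prob(G)\ge1/2$. Outside $G$, draw
independent uniform tables. On $G$, call the $r$ entries which occur in
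$\Psi(\xi_I)$ the shares of $I$. Different sets $I$ use disjoint sets of
entries. Given $Y$, draw the shares of each $I$ uniformly subject to their
product being $Y_I$, independently for different $I$. Fill the remaining
entries with independent fair signs.

Now fix distinct labels and a $k$-set $J$. If $I\not\subset J$, the tables of
$J$ contain at most $r-1$ shares of $I$. These are independent fair signs,
whatever $Y$ and the shares of the other sets may be. The shares of the sets
$I\subset J$ are jointly uniform, because $Y$ is $k$-local. So the tables of
$J$ are independent and uniform given the labels, and the lemma follows.

\medskip

{\bf 2. Hiding a given law inside a $k$-local one.} Let $\lambda_0$ be the
uniform law on arrays, with expectation $\E_0$. Let ${\cal V}$ be the span of
all $Y_F$ with $v(F)\le k$, including $Y_\emptyset=1$. Its elements are
polynomials of degree at most $L=\binom kr$. Bonami's inequality \cite{Bo}
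states that $|f|_4\le3^{L/2}|f|_2$ under $\lambda_0$. With H\"older's
inequality this gives
\[
|f|_2\le3^L|f|_1,\qquad f\in{\cal V}. \tag{2.14}
\]
The next lemma combines (2.14) with duality, an idea used for $k$-wise
independent bits in \cite{OZ}; see also \cite{BGP}.

\medskip

{\bf Lemma 2.3.} {\it For every law $\lambda$ on arrays there is a $k$-local
law $\nu\ge\delta\lambda$, where}
\[
\delta=3^{-L}\Lambda^{-1},\qquad \Lambda^2=\sum_{v(F)\le k}(\E_\lambda Y_F)^2.
\]

Indeed, $|\E_\lambda f|\le\Lambda|f|_2\le\delta^{-1}|f|_1$ on ${\cal V}$. By
the Hahn--Banach theorem there is a function $\varphi$ with
$|\varphi|\le\delta^{-1}$ and $\E_\lambda f=\E_0f\varphi$ on ${\cal V}$. The
measure $\nu=\delta\lambda+(1-\delta\varphi)\lambda_0$ dominates
$\delta\lambda$ and agrees with $\lambda_0$ on ${\cal V}$, as required.

\medskip

{\bf 3. Proof of (2.10).} Let $t_0=\binom nr^{-1/2}$. The minimum in (2.10)
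never exceeds $1$, and at $t=t_0$ it is at least $c(d,k)$. By monotonicity we
may assume $t\ge t_0$.

Let $\lambda$ be the law of $(\varepsilon Y'_I)$, where the $Y'_I$ are
independent signs of mean $\tau=\min(1,2t)$ and $\varepsilon$ is one further
independent fair sign. By Cantelli's inequality, the average of the array has
modulus at least $t$ with $\lambda$-probability at least $1/2$.

We have $\E_\lambda Y_F=\tau^{|F|}$ for even $|F|$, and $\E_\lambda Y_F=0$ for
odd $|F|$. There are at most $C(d,k)n^{\min(2rj,k)}$ families with $|F|=2j$
and $v(F)\le k$, and none if $2j>L$. Therefore
\[
\Lambda\le C(d,k)\max_jt^{2j}n^{\min(rj,k/2)}.
\]
Lemmas 2.3 and 2.2 give a sample with $\Prob(|U_n|\ge t)\ge\delta/4$. This is
(2.10).

\medskip

{\bf 4. Proof of (2.11).} Write $\beta=\beta_{k/2}$ and let $2i\le p\le2i+2$.
Take $s=\beta(2i+2)-\beta(2i)$ and $t=n^{-s/2}$. Since $\beta$ is concave, the
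minimum in (2.10) is attained at $j=i$. For the example just constructed,
\[
\E|U_n|^p\ge c(d,k)\,t^{p-2i}n^{-\beta(2i)}=c(d,k)\,n^{-\beta(p)}.
\]

{\bf 5. Proof of (2.12).} Take $X=\{-1,1\}$ and $\Psi=x_1\cdots x_r$.

Suppose first that $rp/2\le h$. Let the signs be independent, and put
$N=\lfloor n/r\rfloor\ge p$. Every term in the expansion of $\E U_n^p$ is
non-negative. Keep only the sets $I$ with one point in each of $r$ fixed
disjoint $N$-sets. This gives
\[
\binom nr^p\E U_n^p\ge\big(\E(\xi_1+\cdots+\xi_N)^p\big)^r
\ge\left(\binom N{p/2}\frac{p!}{2^{p/2}}\right)^r
\ge\big(\sqrt{Np}/e\big)^{rp},
\]
and (2.12) follows.

For the other case, apply Lemma 2.3 to arrays indexed by single points, with
$\lambda$ uniform on the two constant arrays. Here $L=k$ and
$\Lambda^2\le\sum_{i\le2h}\binom ni\le(en/2h)^{2h}$. We obtain $k$-wise
independent signs with
\[
\Prob(|U_n|=1)\ge\Prob(\xi_1=\cdots=\xi_n)\ge3^{-k}(2h/en)^h. \tag{2.15}
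\]
(Sharper bounds for such probabilities are in \cite{PYY}.) If $rp/2\ge h$,
then $k/p\le d+1$, and the $p$-th root of (2.15) gives (2.12). \hfill$\Box$

\medskip

{\bf Corollary 2.1.} {\it Let $k\ge10d$ and $p\ge2$. Then
\[
\sup_nn^{r/2}K_n(p)<\infty\quad\Longleftrightarrow\quad
k\ge2r\lceil p/2\rceil. \tag{2.16}
\]
If $k<2r\lceil p/2\rceil$, there are a single bounded centered kernel of
degree $d$ and rank $r$, and a single infinite $k$-wise independent
identically distributed sequence, for which $\sup_nn^{r/2}|U_n|_p=\infty$.}

\medskip

{\bf Proof.} Sufficiency is (2.2). If $k<2r\lceil p/2\rceil$, then
$\beta_{k/2}(p)<rp/2$. For each $n=2^l\ge k$ take the example for (2.11), with
kernel $\Phi_l$, and continue its sample by independent observations. Use
independent copies of these sequences, one for each $l$, as the coordinates of
a single sequence, and put $\Phi=\sum_ll^{-2}\Phi_l$. The statistics
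$U_n(\Phi_l)$ are independent and centered. By Jensen's inequality
$|U_n(\Phi)|_p\ge l^{-2}|U_n(\Phi_l)|_p$, and it remains to take $n=2^l$.
\hfill$\Box$

\section{Tail estimates and Grand Lebesgue Space norms.}

Put $p_*=2\lfloor k/(2r)\rfloor$. The condition in (2.16) says that
$p\le p_*$. For a function $\psi:[2,b)\to[1,\infty)$, the Grand Lebesgue norm
is
\[
\|\zeta\|_{G\psi}=\sup_{2\le p<b}|\zeta|_p/\psi(p).
\]
Let $k\ge10d$. If $b\le p_*$, then (2.2) gives
\[
\sup_n\|n^{r/2}U_n\|_{G\widetilde\psi}\le C(d)\|\Phi\|_{G\psi},\qquad
\widetilde\psi(p)=p^{r/2}\psi(p). \tag{3.1}
\]
If $b>p_*$, Corollary 2.1 shows that (3.1) fails for every finite
$\widetilde\psi$ on $[2,b)$. This is the exact range of $b$ in which
\cite[Theorem 3.1]{OS}, with the norming $n^{-r/2}$, extends to our setting.

\medskip

{\bf Theorem 3.1.} {\it Let $k\ge10d$. For $x\ge1$,
\[
\sup_nT_n(xn^{-r/2})\le\exp\big(2-c(d)\min(x^{2/r},k)\big),\qquad
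\sup_nT_n(xn^{-r/2})\asymp x^{-p_*}. \tag{3.2}
\]
If moreover $k$ is even, write $k/2=rj+s$ with $0\le s<r$. Then
\[
T_n(t)\asymp
\begin{cases}
1,&0<t\le n^{-r/2},\\
(n^rt^2)^{-j},&n^{-r/2}\le t\le n^{-s/2},\\
t^{-2j-2}\,n^{-k/2},&n^{-s/2}\le t\le1.
\end{cases} \tag{3.3}
\]
The constants in $\asymp$ depend only on $d$ and $k$.}

\medskip

{\bf Proof.} The upper bounds follow from Theorem 2.1 and Markov's inequality.
For the first bound in (3.2) take $p=\min(p_*,(x/eC)^{2/r})$, with $C$ from
(2.2); the bound is trivial if this number is less than $2$. For the second
take $p=p_*$. For (3.3) take $p=2j$ and $p=2j+2$.

The right side of (3.3) equals the minimum in (2.10). The lower bound in (3.2)
follows from (2.10) with $t=xn^{-r/2}$ and $n\to\infty$. \hfill$\Box$

\medskip

{\bf Example 3.1.} Let $d=r=2$, $k=22$ and $|\Phi|\le1$. The signed moment
$\E U_n^{11}$ is the same as for independent observations, hence
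$O(n^{-11})$. The worst-case absolute moment $\E|U_n|^{11}$ has order
$n^{-21/2}$.

\medskip

When $t$ is fixed, the restriction on $k$ can be relaxed.

\medskip

{\bf Theorem 3.2.} {\it Let $k\ge2d+4$ and $0<t\le1$. Then}
\[
c(k)\,n^{-\lfloor k/2\rfloor}\le T_n(t)\le C(d,k,t)\,n^{-\lfloor k/2\rfloor}.
\tag{3.4}
\]

{\bf Proof.} The lower bound is (2.15). For the upper bound we use the
notation of Theorem 2.1. By (1.2) and scaling, we may consider one canonical
kernel $g$ of degree $m\le h-2$ with $|g|\le1$. By convexity,
\[
\Prob(|U_n(g)|\ge2t)\le t^{-1}\E(|U_n(g)|-t)_+
\le t^{-1}\max_{V_1,\ldots,V_m}\Prob(|D|\ge t).
\]
We shall exhibit a fixed finite list of non-negative statistics $W$ of order
$2h$ with $\E^*W=O(n^{-h})$, such that at each point of $\{|D|\ge t\}$ one of
them is at least $c(d,k,t)$. Markov's inequality then gives (3.4).

Put $\tau_0=t^2$ and $\tau_{i+1}=2^{-m-1}\tau_i^h$. There are $3^m$ numbers
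$R(B,S)$, so for some $i\le3^m$ none of them lies in $[\tau_{i+1},\tau_i)$.
Write $\tau=\tau_i$. Each $R(B,S)$ is either {\it large}, that is, at least
$\tau$, or {\it small}, that is, less than $2^{-m-1}\tau^h$.

By (2.5), $R([m]\setminus S,S)\ge D^2$ is large for every $S$. Choose
$B\subset[m-1]$ of the least size $l$ such that $R(B,\{m\})$ is large, and put
\[
f=M_{[m-1]\setminus B}\big[(A_mg)^2\big].
\]
This function of $x_B$ takes values in $[0,1]$. It has order $2$ and involves
only the observations in $V_m$. By (2.3), $|f|^*_q=O(1/n)$ for each fixed $q$,
where $x_B$ has law $\mu^l$. Also $A_Bf\ge\tau$, while
$A_{B'}M_{B\setminus B'}f$ is small for each proper subset $B'$ of $B$. Since
$h-l\ge3$, one of the following cases occurs.

\smallskip

(i) $l=0$. Take $W=f^h$.

\smallskip

(ii) $l\ge1$ and $h-l=2j$. Put $Z=\Delta_B(f^j)$. In its expansion, the term
$A_B(f^j)$ is at least $\tau^j$. The other terms are small, because
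$f^j\le f$.

\smallskip

(iii) $l\ge1$ and $h-l=2j+1\ge5$. Fix $b\in B$ and put
\[
Z=\Delta_{B\setminus\{b\}}\big[(\Delta_bf)\,\Delta_b(f^{j-1})\big].
\]
Its expansion has $2^{l+1}\le2^m$ terms. By Jensen's inequality, the term with
only operators $A$ is at least $A_{B\setminus\{b\}}[(A_bf)^j]\ge\tau^j$. In
any other term, one of the two factors has an argument integrated by an
operator $M$. Bounding the other factor by $1$, and $f^{j-1}$ by $f$, shows
that this term is small.

\smallskip

(iv) $l\ge1$ and $h-l=3$. Then $l=m-1$ and $h=m+2$. Put
$Z=Q([m-2],\{m-1,m\})$. Its leading term in (2.4) is large. If another term
were large, (2.5) would contradict the minimality of $l$.

\smallskip

In cases (ii)--(iv), $Z\ge\tau^h/2$ and $Z$ has order $h$. As in (2.6), each
operator $\Delta_i$ contributes $O(n^{-1/2})$ to the starred norms and each
factor $f$ contributes $O(n^{-1})$. Hence $|Z|^*_2=O(n^{-h/2})$, and we take
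$W=Z^2$. \hfill$\Box$

\medskip

The last example shows that, for even $d\ge4$, the bound $2d+4$ cannot be
lowered to the preceding even number.

\medskip

{\bf Theorem 3.3.} {\it Let $d\ge4$ be even and $k=2d+2$. There is $t=t(d)>0$
such that $n^{k/2}\,T_n(t)\to\infty$. The kernels can be taken canonical.}

\medskip

{\bf Proof.} Write $d=2a$, so that $h=2a+1$. We use arrays indexed by
$a$-sets, and regard families of $a$-sets as hypergraphs without isolated
vertices.

\medskip

{\bf 1. The law to be hidden.} Color the points of $[n]$ independently and
uniformly with $a$ colors. Give each $(a-1)$-set $J$ an independent fair sign
$\sigma_J$. If $I$ contains all $a$ colors, put
$Y_I=\prod_{J\subset I}\sigma_J$. Let the other $Y_I$ be independent fair
signs. Denote the law of $Y$ by $\lambda$.

Call a hypergraph {\it admissible} if it is $a$-partite and each $(a-1)$-set
lies in an even number of its edges. If $F$ is not admissible, then
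$\E_\lambda Y_F=0$. If it is, then $\E_\lambda Y_F\ge a^{-v(F)}$. Since
$a\ge2$, the components of an admissible hypergraph are admissible.

A non-empty admissible $F$ has at least two vertices in each part, so
$v(F)\ge h-1$. Moreover $v(F)\ne h$. Otherwise one part has three vertices and
the others have two. Exchanging the two vertices of a small part takes edges
to edges. Since every vertex is covered, $F$ must be the complete $a$-partite
hypergraph. Then some $(a-1)$-set lies in three edges, a contradiction.

As $3(h-1)>2h$, it follows that {\it an admissible hypergraph with $2h$
vertices is either connected or has two components, with $h-1$ and $h+1$
vertices.}

\medskip

{\bf 2. A Gaussian limit.} For each isomorphism type $H$ with $v(H)\le k$ put
\[
Z_H=n^{-v(H)/2}\sum_\phi Y_{\phi(H)},
\]
where $\phi$ runs over the injections of its vertices into $[n]$. Under
$\lambda_0$ these variables are orthogonal, and $\E_0Z_H^2$ tends to the
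number ${\rm aut}(H)$ of automorphisms. They converge jointly in law to the
Wick products $:\!\gamma_{H_1}\cdots\gamma_{H_c}\!:$, where $H_1,\ldots,H_c$
are the components of $H$. Here the $\gamma_H$, for connected $H$, are
independent centered Gaussian variables of variance ${\rm aut}(H)$.

For graphs this is due to Janson \cite{Ja}, and the general case follows by
counting. A term in a mixed moment vanishes unless each edge is covered an
even number of times. Only the terms in which each vertex is covered exactly
twice survive the limit. In them, the components coming from different factors
coincide in pairs, which is Wick's formula. This gives the Gaussian limit for
connected $H$. It also shows that each $Z_H$ differs from the Wick polynomial
in the $Z_{H_i}$ by $o(1)$ in $L_2$.

\medskip

{\bf 3. Duality.} Fix $\Gamma>0$. We claim that for all large $n$ there is a
$k$-local law $\nu\ge\Gamma n^{-h}\lambda$. By Farkas' lemma, this holds if
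$\E_0f\ge\Gamma n^{-h}\E_\lambda f$ for all non-negative $f\in{\cal V}$.

Suppose not. Then for infinitely many $n$ there is $f_n\in{\cal V}$ with
\[
f_n\ge0,\qquad \E_0f_n=1,\qquad \E_\lambda f_n\ge n^h/\Gamma. \tag{3.5}
\]
Averaging over permutations of $[n]$, we may write $f_n=\sum_Hc_n(H)Z_H$. By
(2.14) the coefficients are bounded, so along a subsequence $c_n(H)\to c(H)$.
The limit in law of $f_n$ is a polynomial in the $\gamma_H$, and this
polynomial is non-negative everywhere. Replace each of its variables $z_H$ by
$s^{v(H)}z_H$, divide by $s^{2h}$, and let $s\to\infty$. We get
\[
\sum_{v(H)=2h}c(H)\,z_{H_1}\cdots z_{H_c}\ge0\qquad\mbox{for all real }z.
\]

Set $z_H=0$ for all inadmissible connected $H$. By Step 1, each remaining
monomial contains exactly one variable $z_H$ with $v(H)>h$. Changing the signs
of those variables changes the sign of the sum, so the sum vanishes
identically. Thus $c(H)=0$ for every admissible $H$ with $2h$ vertices.

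Now $\E_\lambda Z_H=0$ for inadmissible $H$, and $|Z_H|\le n^{v(H)/2}$ always.
Hence $\E_\lambda f_n=o(n^h)$, which contradicts (3.5).

\medskip

{\bf 4. The kernel.} Let $O$ be the complete $a$-partite hypergraph on $[d]$
with parts of size two. It is admissible. Apply Lemma 2.2 to $\nu$, with $a$
in place of $r$. With $\Psi$ from (2.13), put
\[
\Phi(x_1,\ldots,x_d)=\frac1{d!}\sum_{\pi}\prod_{I\in O}\Psi(x_{\pi(I)})
\]
if the $d$ labels are distinct, and $\Phi=0$ otherwise. The sum runs over the
permutations of $[d]$. Each product contains $2^{a-1}$ distinct entries of
each table, so $\Phi$ is canonical.

On $G$, the statistic $U_n(\Phi)$ is the average of $Y_F$ over the copies $F$
of $O$. Under $\lambda$ this average is at most $1$ and has mean at least
$2t:=a^{-d}$. So it is at least $t$ with probability at least $t$. Hence
$T_n(t)\ge\frac12t\,\Gamma n^{-h}$ for large $n$, and $\Gamma$ was arbitrary.
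\hfill$\Box$

\section{Concluding remarks.}

\hspace{\parindent}{\bf A.} Remark A of \cite{OS} mentions martingales.
Assuming in addition that the observations are martingale differences improves
none of the bounds for $K_n(p)$ or $T_n(t)$. Indeed, encode the finite space
of an example by positive numbers, multiply the observations by independent
fair signs, and let the kernel depend on the absolute values.

\medskip

{\bf B.} By Theorem 3.3, the estimates (2.1) and (3.3) fail for $k=2d+2$ when
$d\ge4$ is even. So a restriction on $k$ which is linear in $d$ is necessary.
We do not know whether $10d$ can be replaced by $2d+4$ in Theorems 2.1 and
3.1. For $d=2$ their proofs work for all $k\ge4$, because then $u\le1$ and one
block replaces three.

\medskip

{\bf C.} For odd $k\ge10d$, the threshold (2.16), the even moments and the
power $x^{-p_*}$ in (3.2) are exact. For the other moments, the bounds (2.1)
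and (2.11) may differ by a factor of order up to $n^{1/(2p)}$. We have not
found the analogue of (3.3) for odd $k$.

\end{document}
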